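# Approximate Detailed Balance in RL-Tuned Language Models: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan and Hong (2025) proved that KL-regularized reinforcement learning produces a transition kernel in detailed balance, so that repeated self-correction has an explicit Gibbs distribution as its stationary law. Their theorem needs an exactly potential-based reward and an exactly reversible pretrained model. We remove both requirements and determine how much error the conclusion tolerates.

Let $\varepsilon$ be the logarithmic error in detailed balance, and let $\lambda_2$ be the spectral gap associated with the Gibbs distribution. The critical gap is $\kappa=\cosh(\varepsilon/2)(\cosh(\varepsilon/2)-1)\approx\varepsilon^2/8$. When $\lambda_2>\kappa$, we bound the KL divergence from the stationary law to the Gibbs distribution, and the loss of long-run quality due to tuning, independently of the number of states. We also bound hitting times and time-averaged convergence linearly in the initial potential, with no drift condition.

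The threshold is exact for every $\varepsilon>0$. If we only assume $\lambda_2\ge\kappa$, tuning with a binary quality score and any fixed KL coefficient can lower long-run accuracy from nearly one to nearly zero.

## 1 Introduction

Language models tuned by reinforcement learning (RL) are often run on their own outputs, as in self-correction (Kumar et al., 2024). The successive drafts form a Markov chain. Song et al. (2025) measured such chains and found evidence of approximate detailed balance. Tan and Hong (2025) explained this through the energy-based form of the optimal KL-regularized policy. Their main theorem derives exact detailed balance from two exact identities, one for the reward and one for the pretrained model.

Measurements can support these identities only up to an error. Errors accumulate along paths, so a small error on each transition can move almost all of the stationary mass. General perturbation bounds exclude this when the error is small compared with the spectral gap, which is a severe restriction for a model that makes small edits.

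We show that the admissible error is the *square root* of the gap, $\varepsilon\approx\sqrt{8\lambda_2}$, and we compute the boundary exactly. Our main result, Theorem 4.5, applies to non-reversible kernels and recovers the Gibbs law of Tan and Hong at $\varepsilon=0$. It leads to a guarantee on stationary quality, which their paper discusses only informally. The same method gives a hitting-time bound without their drift hypothesis. Finally, we construct models in which these guarantees fail at the boundary itself.

## 2 Related Works

**Detailed balance for LLMs.** Song et al. (2025) test detailed balance on triangles of states and fit a potential. Tan and Hong (2025) prove the exact statement, and we use their model. Song and Zhu (2026) also derive state-level kernels from KL-regularized optimization in their study of emergent potentials. Our question is what an approximate potential implies about long-run behavior.

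**Perturbation of Markov chains.** General bounds scale as the error divided by the convergence rate (Mitrophanov, 2005). For a reversible kernel with absolute gap $\alpha$ and a perturbation of $L^2$ operator norm $\epsilon<\alpha$, Negrea and Rosenthal (2017) obtain $\chi^2\le\epsilon^2/(\alpha^2-\epsilon^2)$ between the stationary laws. Lin, Liu and Smith (2023) reach roughly the square-root scale for Gibbs samplers, assuming decay of correlations and a factorization of the perturbed stationary law. We use an entrywise error bound, which is more restrictive than an operator-norm bound. In return we reach the square-root scale on every transition graph, with the optimal constant.

**Diffusions with drift.** Our method has continuous precedents. Testing against a power of the density, with an exponent chosen according to the size of the drift, is the method of Kovalenko and Semenov (1990); see Kinzebulatov and Semënov (2020). Their critical form bound corresponds to the leading term $\varepsilon^2/8$ of our threshold. The same constant governs exponential integrability and Lipschitz perturbations under a Poincaré inequality (Aida and Stroock, 1994; Cattiaux and Guillin, 2022). For diffusions, an analogue of our total variation estimate follows from Bogachev and Röckner (1995) and Guillin et al. (2009). The drift estimates rely on the chain rule. We replace it by a sharp non-reversible version of the Stroock–Varopoulos inequality (Varopoulos, 1985).

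## 3 Preliminary

Let $\mathcal S$ be a finite set with at least two states. The pretrained kernel $\pi_{\rm pre}$ is irreducible, and $\pi_{\rm pre}(g\mid f)>0$ if and only if $\pi_{\rm pre}(f\mid g)>0$. We call such pairs *edges*. For a reward $r$ and a KL coefficient $\beta>0$, the optimal policy is (Rafailov et al., 2023)

$$T(g\mid f)=\frac{\pi_{\rm pre}(g\mid f)\,e^{r(f,g)/\beta}}{Z(f)},\qquad Z(f)=\sum_g\pi_{\rm pre}(g\mid f)\,e^{r(f,g)/\beta}.\tag{1}$$

Let $\pi$ and $\pi_0$ be the stationary laws of $T$ and $\pi_{\rm pre}$. We write $\mu T$ for the action of $T$ on measures, $TG$ for its action on functions, and $\mu(G)=\sum_f\mu(f)G(f)$.

Normalize a potential $V$ so that $\nu=e^{-V}$ is a probability distribution, its *Gibbs distribution*. The pair $(T,V)$ is **$\varepsilon$-balanced** if, on every edge,

$$\left|\log\frac{T(g\mid f)}{T(f\mid g)}-V(f)+V(g)\right|\le\varepsilon.\tag{2}$$

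With $N(f,g)=\nu(f)T(g\mid f)$, this says that $N(f,g)\le e^\varepsilon N(g,f)$ for all $f,g$. The Dirichlet form and the spectral gap are

$$\mathcal E(G)=\frac12\sum_{f,g}N(f,g)\big(G(f)-G(g)\big)^2,\qquad \lambda_2=\min_{G\text{ nonconstant}}\frac{\mathcal E(G)}{\operatorname{Var}_\nu(G)}.\tag{3}$$

The unknown law $\pi$ does not enter this definition. At $\varepsilon=0$, $\lambda_2$ is the Laplacian eigenvalue used by Tan and Hong.

Throughout, $a=\varepsilon/2$, $c=\cosh a$, and

$$\Gamma(\delta)=c\,\frac{\cosh(a+\delta)-1}{\cosh\delta},\qquad \kappa_q=\Gamma\big((q-1)a\big),\qquad \kappa=\kappa_1=c(c-1).\tag{4}$$

The function $\Gamma$ is continuous and increasing on $[0,\infty)$, and $\kappa_2=\cosh\varepsilon-1$.

We write $\|\cdot\|_q$ for the $L^q(\nu)$ norm and $\|\sigma\|_{\rm TV}=\frac12\sum_f|\sigma(f)|$. For $q>1$, the Rényi divergence $D_q(\mu\|\nu)=\frac1{q-1}\log\|\mu/\nu\|_q^q$ is at least $\mathrm{KL}(\mu\|\nu)$, by Jensen's inequality.

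## 4 Behavior of Approximately Balanced Models

Fix a quality score $h:\mathcal S\to\mathbb R$ and a positive distribution $p_{\rm data}$. We attach an error to each assumption of Tan and Hong.

**Assumption 4.1 (Reward Error).** We have $r(f,g)=h(g)-h(f)+\xi(f,g)$, where $|\xi|\le\varepsilon_r$.

The residual $\xi$ may contain reward-model noise or cyclic preferences.

**Assumption 4.2 (Pretraining Asymmetry).** The joint law $N_0(f,g)=p_{\rm data}(f)\pi_{\rm pre}(g\mid f)$ satisfies $N_0(f,g)\le e^{\varepsilon_p}N_0(g,f)$ for all $f,g$.

Every model in Section 3 satisfies both assumptions for some finite $\varepsilon_r$ and $\varepsilon_p$. Let $\lambda_2^{\rm pre}$ be the gap (3) computed from $N_0$ and $p_{\rm data}$.

**Proposition 4.3.** *The pair $(T,V)$ is $\varepsilon$-balanced, where*

$$\varepsilon=\varepsilon_p+\frac{2\varepsilon_r}{\beta},\qquad V=-\frac{2h}{\beta}-\log p_{\rm data}-\log Z+\log C$$

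*and $C$ is the normalizing constant.*

*Proof.* By (1),

$$N(f,g)=C^{-1}N_0(f,g)\exp\frac{h(f)+h(g)+\xi(f,g)}{\beta}.\tag{5}$$

Divide this by the same expression with $f$ and $g$ exchanged. ∎

This is the calculation of Tan and Hong with the errors kept. Their displayed potential has $h/\beta$ in place of $2h/\beta$. The factor two is needed because both $r(f,g)$ and $r(g,f)$ contribute.

The two parameters can also be estimated in other ways. Suppose all transitions are positive, and the forward and backward probabilities around each triangle agree within a factor $e^\varepsilon$. Then (2) holds with $V(f)=\log\frac{T(o\mid f)}{T(f\mid o)}+\text{const}$, for any fixed state $o$. For the potential of Proposition 4.3, equation (5) and the comparison argument of Holley and Stroock (1987) give $\lambda_2\ge e^{-2(\max h-\min h+\varepsilon_r)/\beta}\lambda_2^{\rm pre}$.

The difficulty is to pass from the local relation (2) to the stationary law. For $F\ge0$ and $\mu=\nu F$, define

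$$\mathcal D_q(F)=(\mu-\mu T)(F^{q-1})=\sum_{f,g}N(f,g)F(f)\big(F(f)^{q-1}-F(g)^{q-1}\big).$$

Also put $H_\delta(G)=\mathcal E(G)-\Gamma(\delta)\,\nu(G^2)$.

**Lemma 4.4 (Dissipation Inequalities).** *Let $(T,V)$ be $\varepsilon$-balanced. Let $F\ge0$, $\delta>0$ and $w=\sinh\delta/(\sinh a+\sinh\delta)$.*

*(a) If $1<q\le2$ and $\delta=(q-1)a$, then*

$$\mathcal D_q(F)\ge\frac{2w\cosh\delta}{qc}\,H_\delta(F^{q/2}).$$

*(b) If $\delta\le2$ and $q=2(a+\delta)/(2a+\delta)$, then*

$$\mathcal D_q(F)\ge(1-\operatorname{sech}\delta)\,\nu(F^q)+\frac wc\,H_\delta(F^{q/2}).$$

*Proof.* By continuity we may assume $F>0$. Put $G=F^{q/2}$ and $s=2/q-1\in[0,1)$. Since $\nu(G^2)=\sum_{f,g}N(f,g)G(f)^2$, every quantity is a sum over ordered pairs. We average the terms for $(f,g)$ and $(g,f)$ and prove the inequalities pair by pair.

For a fixed pair, each inequality is linear in $(N(f,g),N(g,f))$. By (2), this vector lies in the cone spanned by $(e^{-a},e^a)$ and $(e^a,e^{-a})$. By symmetry and homogeneity, it suffices to treat

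$$N(f,g)=e^{-a},\quad N(g,f)=e^a,\quad G(f)^2=e^z,\quad G(g)^2=e^{-z},\qquad z\in\mathbb R.$$

Loops are covered by $z=0$. The contributions to $\nu(G^2)$, $\mathcal E(G)$ and $\mathcal D_q(F)$ are, respectively,

$$\cosh(z-a),\qquad c(\cosh z-1),\qquad d=\cosh(z-a)-\cosh(sz-a).$$

Set $y=z-a-\delta$, $u=\cosh y-1\ge0$ and $k=(\sinh a+\sinh\delta)/\cosh\delta$, so that $wk=\tanh\delta$. By the addition formulas, the contribution to $H_\delta(G)$ is

$$c\big(\cosh(y+a+\delta)-1\big)-\Gamma(\delta)\cosh(y+\delta)=c\,(u+k\sinh y).\tag{6}$$

**Case (a).** Here $sz-a=sy-\delta=s(y-\delta)+(1-s)(-\delta)$. Convexity of $\cosh$ gives

$$\begin{aligned}d&\ge\cosh(y+\delta)-s\cosh(y-\delta)-(1-s)\cosh\delta\\&=\cosh\delta\,\big[(1-s)u+(1+s)wk\sinh y\big].\end{aligned}$$

Since $\delta\le a$, we have $\sinh\delta/\sinh a\le\delta/a$. Hence $w\le\delta/(a+\delta)=(1-s)/2$, and so $1-s\ge(1+s)w$. It follows that $d\ge(1+s)w\cosh\delta\,(u+k\sinh y)$. By (6), this is the claim.

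**Case (b).** Here $s=a/(a+\delta)$, so $sz-a=sy$. The power series of $\cosh$ gives $\cosh(sy)-1\le s^2u$. Therefore

$$\begin{aligned}d-(1-\operatorname{sech}\delta)\cosh(y+\delta)&=\cosh y+\tanh\delta\sinh y-\cosh(sy)\\&\ge(1-s^2)u+wk\sinh y.\end{aligned}$$

For $\delta\le2$ we have $\sinh\delta\le2\delta$. Together with $\sinh a\ge a$, this gives $1-w\ge a/(a+2\delta)\ge s^2$. The last display is thus at least $w(u+k\sinh y)$, and (6) finishes the proof. ∎

Part (a) yields our main result.

**Theorem 4.5 (Stability of the Gibbs Law).** *If $(T,V)$ is $\varepsilon$-balanced, then*

$$\|\pi-\nu\|_{\rm TV}^2\le\frac{\kappa}{\lambda_2}.\tag{7}$$

*Moreover, for every $q\in(1,2]$ with $\kappa_q<\lambda_2$,*

$$\mathrm{KL}(\pi\|\nu)\le D_q(\pi\|\nu)\le\frac1{q-1}\log\frac{\lambda_2}{\lambda_2-\kappa_q}.\tag{8}$$

*Such a $q$ exists if and only if $\lambda_2>\kappa$.*

*Proof.* If $\varepsilon=0$, then $N$ is symmetric and $\pi=\nu$. Otherwise take $q\in(1,2]$, $F=\pi/\nu$ and $G=F^{q/2}$. Stationarity gives $\mathcal D_q(F)=0$. By (3) and Lemma 4.4(a),

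$$\lambda_2\big(\nu(G^2)-\nu(G)^2\big)\le\mathcal E(G)\le\kappa_q\,\nu(G^2).$$

Jensen's inequality gives $\nu(G)\le\nu(F)^{q/2}=1$. Hence $(\lambda_2-\kappa_q)\nu(F^q)\le\lambda_2$, which proves (8).

Letting $q\downarrow1$ in the same display gives $1-\nu(\sqrt F)^2\le\kappa/\lambda_2$. By Cauchy–Schwarz,

$$\|\pi-\nu\|_{\rm TV}^2\le\tfrac14\,\nu\big((\sqrt F-1)^2\big)\,\nu\big((\sqrt F+1)^2\big)=1-\nu(\sqrt F)^2.$$

This proves (7). The last assertion follows from the continuity and monotonicity of $\Gamma$. ∎

**Corollary 4.6.** *For $\varepsilon_r=\varepsilon_p=0$, we recover exact detailed balance and $\pi=e^{-V}$ (Tan and Hong, 2025, Theorem 4.3). In general, if $\lambda_2>\cosh\varepsilon-1$, the choice $q=2$ gives*

$$\chi^2(\pi\|\nu)\le\frac{\cosh\varepsilon-1}{\lambda_2-(\cosh\varepsilon-1)}.$$

For small errors this is about $\varepsilon^2/(2\lambda_2)$. The operator-norm bound of Section 2 is of order $\varepsilon^2/\lambda_2^2$.

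### 4.1 The Case of Repeated Self-Correction

The potential combines $h$ with $p_{\rm data}$ and $Z$, so low potential does not by itself mean high quality. We therefore compare long-run quality before and after tuning directly. Let $\Psi(\varepsilon,\lambda_2)$ be the infimum of the right side of (8) over admissible $q$. It is finite exactly when $\lambda_2>\kappa$, and it vanishes at $\varepsilon=0$.

**Theorem 4.7 (Long-Run Quality).** *With $V$ and $\varepsilon$ as in Proposition 4.3,*

$$\pi(h)\ge\pi_0(h)+\frac\beta2\,\mathrm{KL}(\pi\|p_{\rm data})-\varepsilon_r-\frac\beta2\Big[\Psi(\varepsilon,\lambda_2)+\Psi(\varepsilon_p,\lambda_2^{\rm pre})\Big].$$

*In particular, tuning never lowers stationary quality when $\varepsilon_r=\varepsilon_p=0$.*

*Proof.* Let $J(f,g)=\pi(f)T(g\mid f)$ and $J_0(f,g)=\pi_0(f)\pi_{\rm pre}(g\mid f)$. Both marginals of $J$ equal $\pi$, and both marginals of $J_0$ equal $\pi_0$. Integrating $\log(N/N_0)$ against $J-J_0$ and using (5), we get

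$$\mathrm{KL}(J\|N_0)-\mathrm{KL}(J\|N)+\mathrm{KL}(J_0\|N)-\mathrm{KL}(J_0\|N_0)\le\frac2\beta\big(\pi(h)-\pi_0(h)+\varepsilon_r\big).$$

By the chain rule for KL divergence,

$$\mathrm{KL}(J\|N_0)\ge\mathrm{KL}(\pi\|p_{\rm data}),\quad \mathrm{KL}(J\|N)=\mathrm{KL}(\pi\|\nu),\quad \mathrm{KL}(J_0\|N_0)=\mathrm{KL}(\pi_0\|p_{\rm data}).$$

Drop the nonnegative term $\mathrm{KL}(J_0\|N)$ and apply Theorem 4.5 to both kernels. ∎

We next bound the number of rounds needed. Let $X_t$ be the chain with kernel $T$, let $P_t$ be its law, and let $\tau_B=\inf\{t\ge0:X_t\in B\}$.

**Theorem 4.8 (Convergence and Hitting Times).** *Let $(T,V)$ be $\varepsilon$-balanced with $\lambda_2>\kappa$. Choose $\delta\in(0,2]$ with $\Gamma(\delta)\le\lambda_2$, take $w$ from Lemma 4.4, and set*

$$\gamma=1-\operatorname{sech}\delta,\qquad M=\frac{w\,\Gamma(\delta)}{c\,\gamma},\qquad\Theta(f)=\frac{V(f)+4M+4}{\gamma}.$$

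*Then every real eigenvalue of $T$ other than $1$ is at most $\operatorname{sech}\delta$. If $X_0=f$, then for every $n\ge1$ and every nonempty sublevel set $B$ of $V$,*

$$\Big\|\frac1n\sum_{t=0}^{n-1}P_t-\pi\Big\|_{\rm TV}\le\frac{\Theta(f)}n,\qquad\mathbb E_f[\tau_B]\le\frac{\Theta(f)}{\pi(B)}.\tag{9}$$

The constants $\gamma$ and $M$ depend only on $\varepsilon$ and $\delta$. When $\lambda_2=\Gamma(\delta)$ is small, $\gamma\approx(\sqrt{\lambda_2}-\sqrt\kappa)^2$ and $M\approx(1-\sqrt{\kappa/\lambda_2})^{-1}$. Also, $\pi(B)\ge\nu(B)-\sqrt{\kappa/\lambda_2}$ by (7).

*Proof.* Take $q$ as in Lemma 4.4(b). Since $\Gamma(\delta)\le\lambda_2$, every real function $G$ satisfies

$$H_\delta(G)\ge-\Gamma(\delta)\,\nu(G)^2.\tag{10}$$

**Step 1: signed measures.** Let $\sigma=\nu F$ be nonzero with total mass zero. Write $F=F_+-F_-$ and $G_\pm=F_\pm^{q/2}$, and define

$$C_\pm=\sum_{f,g}N(f,g)F_\mp(f)F_\pm(g)^{q-1},\qquad K_\pm=\frac wcH_\delta(G_\pm)+C_\pm.$$

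The functions $F_+$ and $F_-$ have disjoint supports, so Lemma 4.4(b) gives

$$\pm(\sigma-\sigma T)(F_\pm^{q-1})=\mathcal D_q(F_\pm)+C_\pm\ge\gamma\|F_\pm\|_q^q+K_\pm.\tag{11}$$

We show that $K_+$ or $K_-$ is nonnegative, adapting the classical nodal-domain argument. Let $\alpha_\pm=1/\nu(G_\pm)$. Then $\alpha_+G_+-\alpha_-G_-$ has mean zero, and (10) gives

$$0\le\alpha_+^2H_\delta(G_+)+\alpha_-^2H_\delta(G_-)+\alpha_+\alpha_-\sum_{f,g}\big(N(f,g)+N(g,f)\big)G_-(f)G_+(g).$$

By (2), $N(f,g)+N(g,f)\le2c\sqrt{N(f,g)N(g,f)}$. By the AM–GM inequality,

$$\begin{aligned}&2\alpha_+\alpha_-\sqrt{N(f,g)N(g,f)}\;G_-(f)G_+(g)\\&\qquad\le\alpha_+^2N(f,g)F_-(f)F_+(g)^{q-1}+\alpha_-^2N(g,f)F_+(g)F_-(f)^{q-1}.\end{aligned}$$

The cross term is therefore at most $c(\alpha_+^2C_++\alpha_-^2C_-)$. Multiplying by $w/c$ and using $w\le1$, we obtain $\alpha_+^2K_++\alpha_-^2K_-\ge0$.

Choose a sign with $K_\pm\ge0$ in (11). Hölder's inequality yields

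$$\|(\sigma-\sigma T)/\nu\|_q\ge\gamma\|F_\pm\|_q\ge\gamma\,\nu(F_\pm)=\gamma\|\sigma\|_{\rm TV}.\tag{12}$$

A real left eigenvector with eigenvalue $\lambda\ne1$ has total mass zero. For this vector, the left side of (11) equals $(1-\lambda)\|F_\pm\|_q^q$. Hence $\lambda\le1-\gamma=\operatorname{sech}\delta$.

**Step 2: smoothing.** Let $\mu_0$ be the point mass at $f$. For real $t\ge0$, put $\mu_t=\mu_0e^{-t(I-T)}$ and $F_t=\mu_t/\nu$. By irreducibility, $\mu_t\to\pi$ exponentially fast. Lemma 4.4(b), inequality (10) and $\nu(F_t^{q/2})\le1$ give

$$\frac d{dt}\nu(F_t^q)=-q\,\mathcal D_q(F_t)\le-q\gamma\big(\nu(F_t^q)-M\big).$$

Thus $\nu(F_t^q)\le M+e^{(q-1)V(f)-q\gamma t}$. Since $q\le2$, we have $\|F_t\|_q\le M+1$ for all $t\ge t_0=V(f)/(2\gamma)$. In the limit, $\|\pi/\nu\|_q\le M+1$ as well.

**Step 3: discrete time.** We use the fundamental matrix (Aldous and Fill, 2002, Chapter 2), whose row at $f$ is $R_f=\int_0^\infty(\mu_t-\pi)\,dt$. The tail $\sigma=\int_{t_0}^\infty(\mu_t-\pi)\,dt$ has mass zero and satisfies $\sigma-\sigma T=\mu_{t_0}-\pi$. By (12) and Step 2,

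$$\|R_f\|_{\rm TV}\le t_0+\frac{2(M+1)}\gamma=\frac{\Theta(f)}2.$$

Since $R_f(I-T)=\mu_0-\pi$, we have $\sum_{t<n}(P_t-\pi)=R_f-R_fT^n$. As $T$ contracts total variation, the first bound in (9) follows.

For the second bound, assume $f\notin B$ and put $\phi(g)=R_g(B)$. Then $(I-T)\phi=\mathbf 1_B-\pi(B)$, so $\phi(X_t)-t\,\pi(B)$ is a martingale up to time $\tau_B$. Its increments are bounded and $\mathbb E_f[\tau_B]<\infty$. Optional stopping gives

$$\pi(B)\,\mathbb E_f[\tau_B]=\mathbb E_f[\phi(X_{\tau_B})]-\phi(f)\le\Theta(f),$$

where we used $|\phi|\le\Theta/2$ and $V(X_{\tau_B})\le V(f)$. ∎

Time averaging is needed in (9) because the hypotheses allow periodic chains. With control of the whole spectrum, we also get decay at each step. Let $\mathcal L$ be the self-adjoint operator on $L^2(\nu)$ with quadratic form $\mathcal E$. Denote its eigenvalues by $0=\lambda_1<\lambda_2\le\dots\le\lambda_{\max}$, and put $\rho=\max_{i\ge2}|1-\lambda_i|$.

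**Proposition 4.9 (Exponential Convergence).** *For an $\varepsilon$-balanced pair and any initial law $P_0$,*

$$|P_t(V)-\pi(V)|\le\rho_\varepsilon^{\,t}\,\sqrt{\operatorname{Var}_\nu(V)}\;\|(P_0-\pi)/\nu\|_2,$$

*where $\rho_\varepsilon=\rho+\sqrt{\kappa_2\lambda_{\max}}$. If $\kappa_2<\lambda_2$ and $\lambda_{\max}\le1$, one may take $\rho_\varepsilon=1-\lambda_2+\sqrt{\kappa_2\lambda_2}<1$.*

*Proof.* Let $A(f,g)=\frac12(N(f,g)-N(g,f))$. Splitting $N$ into its symmetric and antisymmetric parts gives

$$\langle F,(I-T-\mathcal L)G\rangle_\nu=\sum_{f,g}A(f,g)F(f)\big(G(f)-G(g)\big).$$

By Cauchy–Schwarz, the square of the right side is at most $\|F\|_2^2\sum(A^2/N)(f,g)\,(G(f)-G(g))^2$, where the sum is over edges. By (2), $A(f,g)^2\le\sinh^2(a)N(f,g)N(g,f)$. Symmetrizing the sum then bounds it by $2\sinh^2(a)\,\mathcal E(G)=\kappa_2\,\mathcal E(G)$.

For $\nu(G)=0$, $\|G\|_2=1$ and $E=\mathcal E(G)$, it follows that

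$$\sqrt{\operatorname{Var}_\nu(TG)}\le\|(I-\mathcal L)G\|_2+\sqrt{\kappa_2E}\le\rho+\sqrt{\kappa_2\lambda_{\max}}.$$

Under the additional hypotheses, $\|(I-\mathcal L)G\|_2^2\le(1-\lambda_2)(1-E)$. By AM–GM and $E\ge\lambda_2$, the middle expression is then at most

$$1-\Big(1-\sqrt{\kappa_2/\lambda_2}\Big)\frac{\lambda_2+E}2\le1-\lambda_2+\sqrt{\kappa_2\lambda_2}.$$

Since $T$ preserves constants, $\operatorname{Var}_\nu(T^tV)\le\rho_\varepsilon^{2t}\operatorname{Var}_\nu(V)$ in both cases. Now apply Cauchy–Schwarz to $P_t(V)-\pi(V)=(P_0-\pi)\big(T^tV-\nu(T^tV)\big)$. ∎

At $\varepsilon=0$, this is Theorem 4.8 of Tan and Hong (2025).

## 5 Behavior at the Threshold

We now show that the function $\Gamma$ cannot be improved. Our examples are specified by weights $W(f,g)$. We take $N\propto W$, let $\nu$ be its first marginal, and let $T$ be the corresponding conditional law.

**Theorem 5.1 (Optimality of the Thresholds).** *For every $\varepsilon>0$ and $\delta\ge0$, there is a sequence of $\varepsilon$-balanced pairs with $\lambda_2\ge\Gamma(\delta)$ and the following properties.*

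1. *A real eigenvalue of $T$ other than $1$ tends to $\operatorname{sech}\delta$.*
2. *If $\delta=(q-1)a>0$, so that $\lambda_2\ge\kappa_q$, then $D_q(\pi\|\nu)\to\infty$.*
3. *If $\delta=0$, so that $\lambda_2\ge\kappa$, then $\|\pi-\nu\|_{\rm TV}\to1$. Both bounds in (9) fail if $\Theta(f)$ is replaced by any fixed multiple of $1+V(f)$.*

*Proof.* Put $b=a+\delta$. On $\{0,\dots,n\}$, take

$$W(i,i+1)=e^{-2bi-\delta},\qquad W(i+1,i)=e^{-2b(i+1)+\delta}.\tag{13}$$

The ratio of these weights is $e^\varepsilon$, so (2) holds. Let $G(0)=0$ and $v_i=e^{-bi}G(i)$. Up to the normalization of $W$, the edge $\{i,i+1\}$ contributes to $H_\delta(G)$ the amount

$$\begin{aligned}&c\big(e^{-b}v_i^2-2v_iv_{i+1}+e^bv_{i+1}^2\big)-\Gamma(\delta)\big(e^{-\delta}v_i^2+e^\delta v_{i+1}^2\big)\\&\qquad=c(v_{i+1}-v_i)^2+ck\big(v_{i+1}^2-v_i^2\big),\end{aligned}\tag{14}$$

with $k>0$ as in (6). The last terms telescope, so $H_\delta(G)\ge0$. For general $G$, apply this to $G-G(0)$ and use $\operatorname{Var}_\nu(G)\le\nu((G-G(0))^2)$. We obtain $\lambda_2\ge\Gamma(\delta)$.

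The chain steps down with probability $e^\delta/(2\cosh\delta)$ and reflects at both ends. Let $\vartheta=\arccos(-1)/n$ and $\phi(i)=e^{\delta i}\cos(\vartheta i+\vartheta_0)$, with $\vartheta_0$ chosen so that $\phi(-1)=\phi(1)$. Since $\phi(i+n)=-e^{\delta n}\phi(i)$, we also have $\phi(n-1)=\phi(n+1)$. Hence $T\phi=\operatorname{sech}\delta\cos\vartheta\cdot\phi$. Letting $n\to\infty$ proves the first claim.

For $\delta>0$, we have $\nu(i)\asymp e^{-2bi}$ and $\pi(i)\asymp e^{-2\delta i}$, uniformly in $n$. If $b=qa$, then $\sum_i\pi(i)^q\nu(i)^{1-q}\asymp n$. This proves the second claim.

For $\delta=0$, the chain is a simple random walk. Thus $\pi(i)\le1/n$ while $\nu(i)\asymp e^{-\varepsilon i}$, and their distance tends to one. For large even $n$, the set $B=\{0,\dots,n/2\}$ is a sublevel set of $V$ with $\pi(B)\to1/2$. A chain started at $0$ stays in $B$ for $n/2$ steps, although $V(0)=O(1)$. A chain started at $n$ has $\mathbb E_n[\tau_B]=n^2/4$, although $V(n)=O(n)$. ∎

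### 5.1 A Collapse of Accuracy

The chains above are reversible with respect to a different potential. The next example cannot be repaired by changing the potential. In it, tuning lowers stationary quality, which Theorem 4.7 rules out for every reversible pretrained kernel.

**Theorem 5.2 (Collapse at the Threshold).** *Fix any $\varepsilon>0$ and $\beta>0$. There is a sequence of models with $h\in\{0,1\}$, $\varepsilon_r=0$, $\varepsilon_p=\varepsilon$ and $\lambda_2,\lambda_2^{\rm pre}\ge\kappa$ such that*

$$p_{\rm data}(h)\to1,\qquad\pi_0(h)\to1,\qquad\nu(h)\to1,\qquad\text{but}\qquad\pi(h)\to0.$$

The construction contains an incorrect state $*$ that acts as a restart. Tuning discourages visits to $*$, and this lets the chain escape into a long sequence of incorrect states.

*Proof.* **Construction.** Let $x=e^{-\varepsilon}$ and $\eta=2(\cosh\varepsilon-1)$. For integers $n>m\ge2$, take the states $\{0,\dots,n\}\cup\{*\}$, and let $h$ be the indicator of $\{0,\dots,m\}$. Define $N_0$, and hence $p_{\rm data}$ and $\pi_{\rm pre}$, by the weights

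$$\begin{aligned}W(i,i+1)&=x^i,&W(i+1,i)&=x^{i+1}&&(0\le i<n),\\W(i,*)&=\eta x^i,&W(*,i)&=\eta x^{i-1}&&(1\le i<m),\\W(*,0)&=L,&W(0,*)&=L/x,\end{aligned}$$

together with $W(0,0)=m$. The constant $L$ is chosen below. Assumption 4.2 holds with $\varepsilon_p=\varepsilon$.

By (5), up to a common factor, tuning multiplies each weight by $\theta=e^{-1/\beta}$ once for each incorrect endpoint. Setting $\theta=1$ gives the pretrained model, so we treat both models together. Constants in $O(\cdot)$ do not depend on $m$ or $n$. The weights other than $W(0,0)$ sum to $O(1)$. Hence $p_{\rm data}(0)\to1$ and $\nu(0)\to1$ as $m\to\infty$.

**The gaps.** It suffices to prove $H_0(G)\ge0$ when $G(0)=0$. The path has the weights (13) with $\delta=0$, multiplied by factors that are nonincreasing in $i$. By (14) and summation by parts, its total contribution is nonnegative. The loop at $0$ contributes zero.

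Put $\ell=(1+e^\varepsilon)/2=ce^a>\kappa$. The edge $\{i,*\}$ contributes

$$\theta\eta x^i\Big[\ell\big(G(i)-G(*)\big)^2-\kappa G(i)^2-\kappa e^\varepsilon G(*)^2\Big]\ge-\theta\eta x^i\Big(\frac{\ell\kappa}{\ell-\kappa}+\kappa e^\varepsilon\Big)G(*)^2,$$

as we see by minimizing over $G(i)$. The edge $\{0,*\}$ contributes $\theta L(\ell-\kappa)G(*)^2$. Since $\sum_ix^i<\infty$, a sufficiently large $L=L(\varepsilon)$ makes the total nonnegative. Both gaps are therefore at least $\kappa$.

**The stationary equations.** Write the stationary flow from $f$ to $g$ as $F(f)$ times the weight of $(f,g)$, scaled so that $F(0)=1$. Put $y_i=F(i)x^i$.

Balance at $0$ reads $1+\theta L/x=y_1+\theta LF(*)$, so $F(*)=O(1)$. The total flow out of $*$ is then $O(1)$, and balance at $*$ gives $\sum_{i<m}y_i=O(1)$. Each edge $\{i,i+1\}$ with $i\ge m-1$ is a bridge and carries no net flow. Hence $y_{m-1}=y_m=\dots=y_n$.

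In this scaling, state $0$ has stationary mass $m+O(1)$, and the states $1,\dots,m,*$ have total mass $O(1)$. Each state $i>m$ has mass between $\theta^2y_m$ and $2y_m$. It remains to estimate $y_m$.

Define $\zeta>0$ by $2\cosh\zeta=2+\theta\eta$. Balance at $i$ reads

$$2\cosh\zeta\;y_i-y_{i-1}-y_{i+1}=\theta\eta F(*)x^{i-1}\qquad(1\le i<m).\tag{15}$$

We use the following maximum principle. If $v_0\ge0$, $v_m\ge v_{m-1}$, and $2\cosh\zeta\;v_i\ge v_{i-1}+v_{i+1}$ for $1\le i<m$, then $v\ge0$. Indeed, a negative minimum would be attained at some $1\le i<m$, where the last inequality would fail.

**The comparison.** The pretrained model has $\zeta=\varepsilon$, and the tuned model has $\zeta=\zeta_1<\varepsilon$. Fix $\zeta'\in(\zeta_1,\varepsilon)$, set $n=m+\lceil e^{\zeta'm}\rceil$, and let $m\to\infty$.

For the pretrained model, apply the principle to

$$v_i=C'\big(e^{-\zeta'i}+e^{-\zeta'(2m-1-i)}\big)-y_i.$$

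By (15), its hypotheses hold once $C'\ge1$ and $2C'(\cosh\varepsilon-\cosh\zeta')\ge\eta F(*)/x$. So we can take $C'=O(1)$, and $y_m=O(e^{-\zeta'm})$. The states beyond $m$ have total mass $O(1)$, and $\pi_0(0)\to1$.

For the tuned model, apply the principle to $v_i=y_i-e^{-\zeta_1i}$. It gives $y_m\ge e^{-\zeta_1m}$. The states beyond $m$ have total mass at least $\theta^2e^{(\zeta'-\zeta_1)m}$, while all other states have total mass $m+O(1)$. Hence $\pi(h)\to0$. ∎

Theorems 4.7 and 5.2 give a dichotomy. Fix $\varepsilon>0$ and $\lambda>0$, and consider all models with $h\in[0,1]$, $\varepsilon_r=0$, $\varepsilon_p=\varepsilon$ and both gaps at least $\lambda$. If $\lambda>\kappa$, the loss of stationary quality is at most $\beta\,\Psi(\varepsilon,\lambda)$, which vanishes as $\beta\to0$. If $\lambda\le\kappa$, the supremum of the loss is $1$ for every $\beta$.

## 6 Conclusion

The Gibbs description of an RL-tuned model survives errors in both the reward structure and the pretraining symmetry. The condition $\lambda_2>\cosh(\varepsilon/2)(\cosh(\varepsilon/2)-1)$ controls the stationary law, its quality, time-averaged convergence and hitting times. None of these guarantees extends to the boundary.

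The thresholds in Theorem 4.5 and the eigenvalue bound in Theorem 4.8 are exact. We do not claim that the values of $\Psi$ and $\Theta$ are optimal. Our exponential rate at each step requires $\lambda_2>\kappa_2\approx4\kappa$, and the optimal such rate for lazy chains with $\kappa<\lambda_2\le\kappa_2$ is not determined here.
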